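# SPECTRAL GAP AND RELAXATION RATE OF ACCELERATED DIFFUSIONS AT TYPICAL AMPLITUDE OF THE DRIFT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted divergence free drift can make the spectral gap of a diffusion very large, but the gap only describes the limit $t\to\infty$. We prove, in every dimension, that a large gap forces fast relaxation as soon as it persists when the amplitude of the drift is varied. Assume that the reversible generator has discrete spectrum, with counting function $N$, and that the drift $u$ is bounded or form bounded. Let $\lambda$ be the $L^2$ relaxation rate for $u$. Then the gap for the drift $cu$ is at least $\lambda/11$ for all $c\ge1$. It is at most $Cs\lambda N(3\lambda/2)^2$ for all $c\in[1,2]$ outside a set of measure $2e^{-s}$, where $C$ is a numerical constant. A bound of the same form controls the late decay of each individual solution by its early decay. Gaussian examples of growing dimension show that the factor $N^2$ is optimal and that the exceptional set cannot be removed.

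## 1. Introduction

Let $\gamma$ be a probability measure on $\mathbb R^d$ with smooth density $\varphi=e^{-V}/Z$. Every vector field $u$ with $\operatorname{div}(\varphi u)=0$ gives a diffusion
$$dX(t)=-\nabla V(X(t))\,dt+u(X(t))\,dt+\sqrt2\,dW(t)$$
which leaves $\gamma$ invariant and can be used to sample from it. Following Hwang, Hwang-Ma and Sheu [9], such samplers are usually compared through the spectral gap $\rho_u$ of the generator. Franke, Hwang, Pai and Sheu [6] computed the limit of $\rho_{cu}$ as $c\to\infty$ on compact manifolds. Damak, Franke and Yaakoubi [3] used this formula to push the gap of the planar Ornstein-Uhlenbeck diffusion to infinity, and asked which property of the field is responsible for a large gap. Constructions for more general targets are given in [5].

The use of the gap rests on the estimate $\|P_t^uf\|\le Ke^{-\rho t}\|f\|$ for centred $f$ and $\rho<\rho_u$. The constant $K$ depends on $u$ and can be enormous, because the generator is not normal. This difficulty is studied by Lelièvre, Nier and Pavliotis [12] for linear drifts, and by Gallagher, Gallay and Nier [7] for imaginary potentials. For general Markov processes the gap gives no upper bound on the relaxation time, see [4, Example 6]. It is therefore not clear that a drift with a huge gap accelerates anything at the times at which a sampler is run.

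The closest earlier results concern one fixed field in the limit of infinite amplitude. By [6] and the theorem of Constantin, Kiselev, Ryzhik and Zlatoš [2], the gap $\rho_{cu}$ diverges if and only if $\|P_t^{cu}\|\to0$ for every $t>0$. Feng, Li, Liu and Xu [5, Theorem 3.2] show that the gap and the pseudospectral bound have the same limit. These statements give no rate and no uniformity in $u$. The quantitative estimates of Wei [16] and of Eberle and Lörler [4] require resolvent norms or singular values instead of eigenvalues. Lower bounds for the decay of individual solutions, such as those in [11], involve a norm of the drift.

In this paper we bound the gap in terms of the relaxation rate, uniformly in the drift, for all amplitudes outside an exponentially small set. For the standard Gaussian measure on $\mathbb R^d$, a special case reads
$$\rho_{cu}\ge R\ \text{ for all }c\in[1,2]\quad\Longrightarrow\quad \|P_t^u\|\le\exp\Big(10-\frac{t}{200}R^{1/(2d+1)}\Big)\ \text{ for all }t\ge0 .$$

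The proof treats the diffusivity as a complex variable $\nu$. For imaginary $\nu$ the evolution is unitary. A suitably shifted resolvent has at most $N$ poles in the half plane $\operatorname{Re}\nu>0$, whatever the drift, where $N$ counts the slow modes of the reversible diffusion. We deduce that a solution which decays slowly at first still decays slowly at a given later time, for some diffusivity of modulus $8N$. A Harnack inequality brings this information back to real diffusivities.

Analytic continuation in the diffusivity is familiar from the theory of effective diffusivities [1]. The use of subharmonicity to bound exponential rates goes back to Herman [8]. The pole count is an instance of the inertia theorem [14], and the removal of the poles by a Blaschke product is in the spirit of the Krein–Langer factorization.

### 1.1. Definitions and notation

Let $H$ be the space of complex functions in $L^2(\gamma)$ with mean zero. All operator norms refer to $H$. We write $L=-\Delta+\nabla V\cdot\nabla$ and **assume throughout that $L$ has compact resolvent**. Let $0<h_1\le h_2\le\dots$ be its eigenvalues on $H$, and put
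$$N(E)=\#\{j:\ h_j\le E\}.$$
The form domain of $L$ is denoted by $H^1$. Its dual $H^{-1}$ has the norm $\|g\|_{-1}=\|L^{-1/2}g\|$.

A real measurable field $u$ is called *admissible* if $\operatorname{div}(\varphi u)=0$ weakly and, for some finite $C_u$,
$$\int|u|^2|g|^2\,d\gamma\le C_u\int(|g|^2+|\nabla g|^2)\,d\gamma\qquad\text{for all }g\in C_c^\infty(\mathbb R^d).$$
This inequality holds for bounded fields and, when $\gamma$ is Gaussian, for fields of linear growth. None of our estimates depends on $C_u$.

The operator $B=-u\cdot\nabla$ is then bounded from $H^1$ to $H^{-1}$, and $\operatorname{Re}\langle Bf,f\rangle=0$. The semigroup of the diffusion on $H$ is $P_t^u=e^{-t(L+B)}$, where the sum is taken in the sense of forms. It is holomorphic, it is compact for $t>0$, and $\|P_t^u\|\le e^{-h_1t}$. The spectral gap is
$$\rho_u=\inf\{\operatorname{Re}z:\ z\in\operatorname{sp}(L+B)\}=-\lim_{t\to\infty}\frac1t\log\|P_t^u\|.$$

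For a unit vector $f\in H$, the *mean decay rate* up to time $t$ is
$$r_u(f,t)=-\frac1t\log\|P_t^uf\|.$$
The *relaxation time* and the *relaxation rate* are
$$\tau_u=\inf\{t:\ \|P_t^u\|\le e^{-10}\},\qquad\lambda_u=10/\tau_u .$$
The usual threshold $e^{-1}$ would change $\tau_u$ by a factor of at most $10$. We have $h_1\le\lambda_u\le\rho_u$, and the semigroup property gives
$$\|P_t^u\|\le\min(1,e^{10-\lambda_ut}).\tag{1}$$
Finally we introduce the Rayleigh quotient
$$\kappa_u=\inf\big\{\|\nabla f\|^2+\|u\cdot\nabla f-i\omega f\|_{-1}^2:\ f\in H^1,\ \|f\|=1,\ \omega\in\mathbb R\big\}.$$

### 1.2. Main results

In the next two theorems one can take $C=3\cdot10^5$. The first says that, for most amplitudes, a solution which starts slowly cannot decay very fast later.

**Theorem 1.1.** *Let $u$ be admissible and let $f\in H$ be a unit vector. Suppose that $r_u(f,\tau)\le\lambda$, where $\lambda,\tau>0$ and $\lambda\tau\ge10$. Then for every $t\ge\tau$,*
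$$\int_1^2\exp\Big(\frac{r_{cu}(f,t)}{C\lambda N(3\lambda/2)^2}\Big)\,dc\le2 .$$

**Theorem 1.2.** *Let $u$ be admissible and put $M_u=\lambda_uN(3\lambda_u/2)^2$. Then $\rho_{cu}\ge\lambda_u/11$ for all $c\ge1$, and*
$$\int_1^2\exp\Big(\frac{\rho_{cu}}{CM_u}\Big)\,dc\le2 .$$
*In particular, the set of $c\in[1,2]$ with $\rho_{cu}>CsM_u$ has measure at most $2e^{-s}$, and*
$$\frac{\lambda_u}{11}\le\int_1^2\rho_{cu}\,dc\le C\lambda_uN(3\lambda_u/2)^2 .$$

For the Ornstein-Uhlenbeck diffusion this removes the unknown constant $K$.

**Corollary 1.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $u$ be admissible. If $\rho_{cu}\ge R>0$ for all $c$ in a subset of $[1,2]$ of measure $\varepsilon>0$, then for all $t\ge0$,*
$$\|P_t^u\|\le\exp\Big(10-\frac t{200}\Big(\frac R{\log(2/\varepsilon)}\Big)^{1/(2d+1)}\Big).$$

For a fixed field, polynomial growth of $\rho_{cu}$ as $c\to\infty$ therefore implies polynomial growth of $\lambda_{cu}$. The second corollary extends the criteria of [2, 6] from the multiples of one field to arbitrary sequences of fields.

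**Corollary 2.** *For a fixed $\gamma$ and a sequence $(u_n)$ of admissible fields, the following are equivalent:*

1. *$\rho_{cu_n}\to\infty$ for all $c$ in a subset of $(0,\infty)$ of positive measure;*
2. *$\rho_{cu_n}\to\infty$ for all $c>0$;*
3. *$\|P_t^{u_n}\|\to0$ for all $t>0$;*
4. *$\kappa_{u_n}\to\infty$.*

**Remark 1.** The proofs of the two theorems and of Corollary 2 use only that $L$ is strictly positive and self-adjoint with compact resolvent, and that $B:H^1\to H^{-1}$ is bounded and skew. In this generality we write $\rho_B$ and $\lambda_B$. The results thus hold on closed connected Riemannian manifolds of dimension $d$. There Weyl's law gives $M_u\le C'\lambda_u^{d+1}$, with $C'$ independent of $u$.

**Theorem 1.3.** *Theorem 1.2 is optimal in the following senses.*

*(a) There are $a>0$ and a sequence of Gaussian measures with linear admissible fields such that $1\le\lambda_u\le5/4$, $M_u\to\infty$, and $\rho_{cu}\ge aM_u$ for all $c\ge1$.*

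*(b) There is a sequence of Gaussian measures with linear admissible fields along which $M_u$ is bounded and $\rho_u\to\infty$.*

*(c) For the standard Gaussian measure in a fixed dimension $d$, there are $a_d>0$ and real skew operators $B$ of finite rank, with $\lambda_B$ arbitrarily large, such that $\rho_{cB}\ge a_d\lambda_B^{2d+1}$ for all $c\in[1,2]$.*

In (a) and (b) the dimension tends to infinity, and the operators in (c) are not vector fields. We make no claim about the best exponent for vector fields and a fixed target, nor about whether a single amplitude suffices in Corollary 2.

## 2. Construction of a complex diffusivity

In this section $L$ and $B$ are matrices on a finite dimensional Hilbert space, with $L=L^*\ge0$ and $B=-B^*$. No constant depends on the dimension. We write $\mathbb C_+=\{\operatorname{Re}\nu>0\}$ and
$$S_t(\nu)=e^{-t(\nu L+B)}.$$
This is an entire function of $\nu$. For $t\geq0$ it is a contraction when $\operatorname{Re}\nu\ge0$, and it is unitary when $\operatorname{Re}\nu=0$.

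The Green function of $\mathbb C_+$ is $G(\nu,\zeta)=\log\big(|\nu+\bar\zeta|/|\nu-\zeta|\big)$. Since $|\nu+\bar\zeta|^2-|\nu-\zeta|^2=4\operatorname{Re}\nu\operatorname{Re}\zeta$, we have
$$\frac{2\operatorname{Re}\nu\operatorname{Re}\zeta}{|\nu+\bar\zeta|^2}\le G(\nu,\zeta)\le\frac{2\operatorname{Re}\nu\operatorname{Re}\zeta}{|\nu-\zeta|^2}.\tag{2}$$

**Lemma 2.1.** *Let $J$ be an invertible Hermitian matrix with $k$ negative eigenvalues, and let $\eta>0$. For every $\omega\in\mathbb R$, the polynomial $\nu\mapsto\det(\nu J+B+\eta+i\omega)$ has no imaginary zero. It has exactly $k$ zeros $\zeta_1(\omega),\dots,\zeta_k(\omega)$ in $\mathbb C_+$, counted with multiplicity. Put*
$$X_\omega(\nu)=(\nu J+B+\eta+i\omega)^{-1},\qquad b_\omega(\nu)=\prod_{j=1}^k\frac{\nu-\zeta_j(\omega)}{\nu+\overline{\zeta_j(\omega)}} .$$
*Then for every vector $g$ and every $\nu$ with $\operatorname{Re}\nu\ge0$,*
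$$\int_{\mathbb R}\|b_\omega(\nu)X_\omega(\nu)g\|^2\,d\omega\le\frac\pi\eta\|g\|^2.\tag{3}$$

*Proof.* For $0\le s\le1$ consider the polynomial $\det(\nu J+\eta+s(B+i\omega))$. Its leading coefficient is $\det J\neq0$. For imaginary $\nu$ the matrix is $\eta$ plus a skew matrix, so it is invertible. The number of zeros in $\mathbb C_+$ is therefore independent of $s$. For $s=0$ the zeros are the numbers $-\eta/\mu$, where $\mu$ runs through the eigenvalues of $J$. Exactly $k$ of them are positive.

Let $y\in\mathbb R$. We have $|b_\omega(iy)|=1$, and $iyJ+B$ is skew. Diagonalizing this matrix and using $\int(\eta^2+\omega^2)^{-1}d\omega=\pi/\eta$, we obtain (3) with equality at $\nu=iy$.

The rational function $b_\omega X_\omega g$ has no pole in the closed half plane and vanishes at infinity. The square of its norm is thus a bounded subharmonic function, and for $\nu\in\mathbb C_+$,
$$\|b_\omega(\nu)X_\omega(\nu)g\|^2\le\frac1\pi\int_{\mathbb R}\|X_\omega(iy)g\|^2\,\frac{\operatorname{Re}\nu}{|\nu-iy|^2}\,dy .$$
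The set of zeros depends continuously on $\omega$, so both sides are measurable in $\omega$. Integration over $\omega$ gives (3). □

**Proposition 1.** *Let $\lambda,\tau>0$ with $\lambda\tau\ge10$, and let $N\ge1$. Assume that $L$ has at most $N$ eigenvalues in $[0,3\lambda/2]$. Let $f$ satisfy*
$$\|f\|\le1,\qquad\|S_\tau(1)f\|\ge\tfrac34e^{-\lambda\tau}.$$
*Then for every $T\ge\tau$ there is $\nu\in\mathbb C_+$ such that*
$$|\nu|=8N\qquad\text{and}\qquad\|S_T(\nu)f\|\ge e^{-2\lambda T\operatorname{Re}\nu}.$$

*Proof.* Choose $E\in(3\lambda/2,2\lambda]$ such that $L$ has no eigenvalue in $(3\lambda/2,E]$. We use Lemma 2.1 with $J=L-E$ and $\eta=\lambda/4$, so that $k\le N$. Put
$$R=8N,\qquad\Omega=\{\nu\in\mathbb C_+:\ |\nu|<R\},\qquad U_s(\nu)=e^{-s(\nu J+B)}=e^{sE\nu}S_s(\nu).$$
Suppose that the conclusion fails. Then $\|U_T(\nu)f\|\le1$ on the circular part of $\partial\Omega$. The same bound holds on the rest of $\partial\Omega$, where $U_T(\nu)$ is unitary.

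Consider the entire functions
$$F_\omega(\nu)=\int_0^Te^{-(\eta+i\omega)s}U_s(\nu)f\,ds .$$
For fixed $\nu$, the inverse $X_\omega(\nu)$ exists for all but finitely many $\omega$, and then
$$F_\omega(\nu)=X_\omega(\nu)f-e^{-(\eta+i\omega)T}X_\omega(\nu)U_T(\nu)f .$$
For $\nu\in\partial\Omega$ we apply (3) to the two vectors $f$ and $U_T(\nu)f$. They do not depend on $\omega$ and have norm at most one. This gives
$$\int_{\mathbb R}|b_\omega(\nu)|^2\|F_\omega(\nu)\|^2\,d\omega\le\frac{4\pi}\eta=\frac{16\pi}\lambda\qquad(\nu\in\partial\Omega).\tag{4}$$

We next move the zeros of $b_\omega$ out of $\Omega$. Let $\tilde b_\omega$ be the product obtained from $b_\omega$ by replacing each zero $\zeta$ with $|\zeta|<R$ by $\zeta^*=R^2/\bar\zeta\in\mathbb C_+$. For $|\nu|=R$ we have
$$|\nu-\zeta^*|=\frac R{|\zeta|}|\nu-\zeta|,\qquad|\nu+\overline{\zeta^*}|=\frac R{|\zeta|}|\nu+\bar\zeta| .$$
Hence $|\tilde b_\omega|=|b_\omega|$ on all of $\partial\Omega$. Every zero $\zeta$ of $\tilde b_\omega$ satisfies $|\zeta|\ge R\ge8$, so that by (2),
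$$G(1,\zeta)\le\frac{2|\zeta|}{(|\zeta|-1)^2}\le\frac4R .$$
There are at most $N$ zeros, and therefore $|\tilde b_\omega(1)|^2\ge e^{-8N/R}=e^{-1}$.

Let $\sigma$ be the harmonic measure of $\Omega$ seen from the point $1$. Since $\|\tilde b_\omega F_\omega\|^2$ is subharmonic in a neighbourhood of $\overline\Omega$,
$$e^{-1}\|F_\omega(1)\|^2\le\int_{\partial\Omega}|b_\omega(\nu)|^2\|F_\omega(\nu)\|^2\,d\sigma(\nu).$$
Integrating over $\omega$ and using (4), we find
$$\int_{\mathbb R}\|F_\omega(1)\|^2\,d\omega\le\frac{16e\pi}\lambda<\frac{44\pi}\lambda.\tag{5}$$

On the other hand, $\|S_s(1)f\|\ge\frac34e^{-\lambda\tau}$ for $0\le s\le\tau$, and $E-\eta\ge5\lambda/4$. Plancherel's theorem and $\lambda\tau\ge10$ yield
$$\int_{\mathbb R}\|F_\omega(1)\|^2\,d\omega=2\pi\int_0^Te^{2(E-\eta)s}\|S_s(1)f\|^2\,ds\ge\frac{9\pi}{20\lambda}\big(e^{\lambda\tau/2}-e^{-2\lambda\tau}\big)>\frac{66\pi}\lambda .$$
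This contradicts (5). □

## 3. Construction of the extremal drifts

Here we build the examples for Theorem 1.3. If $-A$ generates a contraction semigroup and $f$ is in its domain, then
$$\|e^{-tA}f\|\ge\|f\|-t\|Af\|.\tag{6}$$
In particular, if $\|Af\|\le3\lambda\|f\|$ for some $f\ne0$, then the semigroup has norm at least $1/4$ at time $1/(4\lambda)$. Its relaxation rate is then at most $40\lambda$.

Let $D$ be a real symmetric positive definite matrix and $Q$ a real skew matrix. We take
$$V(x)=\tfrac12x\cdot Dx,\qquad u(x)=D^{-1/2}QD^{1/2}x .$$
Then $\operatorname{div}u=0$ and $u\cdot\nabla V=0$, so $u$ is admissible. The functions $f_\xi(x)=\xi\cdot D^{1/2}x$ satisfy $\|f_\xi\|=|\xi|$ and $(L+cB)f_\xi=f_{(D+cQ)\xi}$. By [13], the spectrum of $L+cB$ on $H$ consists of the nonempty finite sums of eigenvalues of $D+cQ$, with repetitions allowed. Thus
$$\rho_{cu}=\min\operatorname{Re}\operatorname{sp}(D+cQ),\qquad\|P_t^u\|\ge\|e^{-t(D+Q)}\|.\tag{7}$$
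If $d_j$ are the eigenvalues of $D$, the Hermite basis shows that $N(E)$ is the number of nonzero multi-indices $\alpha$ with $\sum\alpha_jd_j\le E$.

**Proposition 2.** *Let $\ell$ be a positive multiple of $20$, and put $n=20\ell$ and $m=\ell^3/200$. On $\mathbb R^{m+1}$ let $D=\operatorname{diag}(1+k/n)_{0\le k\le m}$, and let $Q$ have as its only nonzero entries*
$$Q_{k,k+1}=-Q_{k+1,k}=q_k=\frac{\sqrt{(k+1)(m-k)}}{2n}.$$
*For $c\ge1$, all eigenvalues of $D+cQ$ have real part $1+a_0n^2$, where $a_0=(3.2\cdot10^6)^{-1}$. There is $\xi\ne0$ with $|(D+Q-I)\xi|\le|\xi|/10$. Moreover $1\le\lambda_u\le5/4$ and $n/2\le N(3\lambda_u/2)\le n$.*

*Proof.* Consider the homogeneous polynomials of degree $m$ in two variables, with basis $\binom mk^{1/2}X^{m-k}Y^k$. The matrix $n(D+cQ)-(n+m/2)I$ represents the derivation
$$\tfrac12(Y\partial_Y-X\partial_X)+\tfrac c2(X\partial_Y-Y\partial_X).$$
On linear polynomials this derivation has the eigenvalues $\pm\frac12\sqrt{1-c^2}$. After triangularizing it there, we see that its eigenvalues in degree $m$ are $(k-m/2)\sqrt{1-c^2}$ for $0\le k\le m$. Their real parts vanish for $c\ge1$. Since $m/(2n)=a_0n^2$, the first claim follows.

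Let $\xi_k=\min(k,\ell-k)$ for $0\le k\le\ell$, and $\xi_k=0$ otherwise. Then $|\xi|^2\ge\ell^3/12\ge16m$ and $|(D-I)\xi|\le|\xi|/20$. Put $q_{-1}=0$. For $0\le k\le\ell\le m/2$ we have
$$0\le q_k^2-q_{k-1}^2=\frac{m-2k}{4n^2}\le\frac{q_k^2}{k+1},$$
so that $0\le q_k-q_{k-1}\le q_k/(k+1)$. Hence
$$|(Q\xi)_k|=|q_k(\xi_{k+1}-\xi_{k-1})+(q_k-q_{k-1})\xi_{k-1}|\le3q_k .$$
The coordinates of $Q\xi$ with $k>\ell$ vanish. It follows that
$$|Q\xi|\le\frac{3(\ell+1)\sqrt m}{2n}\le\frac{\sqrt m}5\le\frac{|\xi|}{20},$$
which proves the second claim.

Since $D\ge I$, we may apply (6) to $D+Q-I$. With (7) this gives $\|P_8^u\|\ge e^{-8}/5>e^{-10}$, so $1=h_1\le\lambda_u\le5/4$. Only linear functions contribute eigenvalues of $L$ below $2$. Thus $N(3/2)\ge n/2$ and $N(15/8)\le n$. □

The next example is triangular, like the optimal linear drifts of [12].

**Proposition 3.** *Let $\Sigma$ be the nilpotent shift on $\mathbb R^n$. Let $D$ and $Q$ be the symmetric and skew parts of $I+\sqrt n(I-\Sigma)^{1/2}$, where the root is given by the binomial series. Then $D\ge I$, $\rho_u=1+\sqrt n$ and $\lambda_u\le40$. Moreover $N(60)$ is bounded independently of $n$.*

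*Proof.* Write $\hat\xi(\theta)=\sum_k\xi_ke^{ik\theta}$. For $|\theta|\le\pi$ we have $\operatorname{Re}(1-e^{i\theta})^{1/2}\ge\frac12\sqrt{|\theta|}$, and therefore
$$\langle D\xi,\xi\rangle\ge\frac1{2\pi}\int_{-\pi}^\pi\Big(1+\frac12\sqrt{n|\theta|}\Big)|\hat\xi(\theta)|^2\,d\theta .\tag{8}$$
In particular $D\ge I$. The matrix $D+Q$ is triangular with constant diagonal $1+\sqrt n$, which gives $\rho_u$.

Testing on the constant vector shows that $\|(I-\Sigma)^{-1}\|\ge n/2$. Hence $\|(I-\Sigma)^{-1/2}\|\ge\sqrt{n/2}$, and some unit vector satisfies $|(D+Q)\xi|\le1+\sqrt2<3$. By (6) we get $\lambda_u\le40$.

Let $\xi$ be a unit eigenvector of $D$ with eigenvalue at most $60$. By (8), at least half of the mass of $|\hat\xi|^2d\theta/2\pi$ lies in $\{|\theta|\le240^2/n\}$. For any orthonormal family $(\xi^j)$, Bessel's inequality gives $\sum_j|\hat\xi^j(\theta)|^2\le n$. So $D$ has at most $240^2$ eigenvalues not exceeding $60$. They are all at least $1$, and the bound on $N(60)$ follows. □

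**Proposition 4.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $n$ be as in Proposition 2 and put $\lambda=2dn^{1/d}$. There is a real skew operator $B$ of finite rank on $H$ with $\lambda_B\le40\lambda$ and $\rho_{cB}\ge a_0\lambda n^2$ for all $c\in[1,2]$.*

*Proof.* We take $m,D,Q,\xi$ from Proposition 2. Let $e_j$ be real orthonormal eigenfunctions of $L$, with eigenvalues $h_j$. Counting Hermite polynomials gives $h_j\le2dj^{1/d}$, so $h_{k+1}\le\lambda(1+k/n)$ for all $k\ge0$.

Choose distinct indices $j_0,\dots,j_m>m+1$ with $h_{j_k}\ge\lambda(1+m/n)$. In the real span of $e_{k+1}$ and $e_{j_k}$ there is a unit vector $v_k$ with $\langle Lv_k,v_k\rangle=\lambda(1+k/n)$. The $v_k$ form an orthonormal basis of a space $Y$. In this basis the compression of $L$ to $Y$ is $\lambda D$, and we regard $Q$ and $\xi$ as living on $Y$.

Take $p$ so large that $h_p\ge2\lambda(1+a_0n^2)$ and that $Y$ lies in $H'=\operatorname{span}(e_1,\dots,e_{2p+m+1})$. Let $Y'$ be the orthogonal complement of $Y$ in $H'$. Let $z_1,\dots,z_{2p}$ be a real orthonormal eigenbasis for the compression of $L$ to $Y'$, ordered by increasing eigenvalue. By the min-max principle, $\langle Lz_j,z_j\rangle\ge h_j$. Define a skew operator $K$ on $Y'$ by
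$$Kz_j=jz_{p+j},\qquad Kz_{p+j}=-jz_j\qquad(1\le j\le p).$$
Its eigenvalues are simple and nonzero. Its eigenvectors $z=(z_j\pm iz_{p+j})/\sqrt2$ satisfy $\langle Lz,z\rangle\ge h_p/2$.

Let $B$ equal $\lambda Q$ on $Y$, $sK$ on $Y'$, and zero on $(H')^\perp$. We apply first order perturbation theory [10, Chapter II] on $H'$ as $s\to\infty$. Uniformly in $c\in[1,2]$, the real parts of the eigenvalues of $L+cB$ converge to those for $\lambda(D+cQ)$ and to the numbers $\langle Lz,z\rangle$. All these limits are at least $\lambda(1+a_0n^2)$, and so are the eigenvalues of $L$ on $(H')^\perp$. This proves the bound on $\rho_{cB}$ for large $s$.

Finally let $\Pi$ be the orthogonal projection onto $Y'$, and put $f=\xi-s^{-1}K^{-1}\Pi L\xi$. Then
$$(L+B)f=\lambda(D+Q)\xi+O(1/s).$$
For large $s$ we have $\|(L+B)f\|\le3\lambda\|f\|$, and (6) gives $\lambda_B\le40\lambda$. □

## 4. Comparison arguments

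### 4.1. From complex to real diffusivities

We need a weak Harnack inequality on a segment. It is classical in nature, and we prove it in order to have the exact dependence on the base point. Put
$$p(\zeta)=\frac{\operatorname{Re}\zeta}{|1+\zeta|^2}.$$

**Lemma 4.1.** *Let $w\ge0$ be superharmonic on $\mathbb C_+$. Suppose that $w(\nu)\le mp(\nu)$ for some $\nu\in\mathbb C_+$ and $m>0$. Then*
$$\int_1^2\exp\Big(\frac{w(1/c)}{648\,m}\Big)\,dc\le2 .$$

*Proof.* By the Riesz decomposition theorem [15, Chapter 4],
$$w=h+\int G(\cdot,\zeta)\,d\mu(\zeta),$$
where $h\ge0$ is harmonic and $\mu$ is a positive measure on $\mathbb C_+$. The function $(\zeta-1)/(\zeta+1)$ maps $\mathbb C_+$ onto the unit disc, and its squared modulus is $1-4p(\zeta)$. Harnack's inequality therefore gives $h(1)\le h(\nu)/p(\nu)\le m$, and then $h\le2m$ on $I=[1/2,1]$.

We have $|\nu+\bar\zeta|\le|\nu|+|\zeta|\le|1+\nu||1+\zeta|$. By (2) this implies $G(\nu,\zeta)\ge2p(\nu)p(\zeta)$, and so
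$$\beta:=\int p\,d\mu\le m/2 .$$

We claim that for $x\in I$ and $\zeta\in\mathbb C_+$,
$$G(x,\zeta)\le162\,p(\zeta)\Big(1+\log_+\frac1{|x-\zeta|}\Big).\tag{9}$$
If $|x-\zeta|\ge1/4$, then $|1+\zeta|\le9|x-\zeta|$, and (9) follows from (2). If $|x-\zeta|<1/4$, then $p(\zeta)\ge4/81$ and $|x+\bar\zeta|\le9/4<e$, and (9) follows from the definition of $G$.

The substitution $x=1/c$ turns $dc$ into the probability measure $x^{-2}dx$ on $I$. By (9), for every $\zeta$,
$$\int_I\exp\Big(\frac{G(x,\zeta)}{324\,p(\zeta)}\Big)\frac{dx}{x^2}\le\sqrt e\Big(1+4\int_I|x-\zeta|^{-1/2}dx\Big)\le9\sqrt e<15 .$$
Jensen's inequality for the probability measure $p\,d\mu/\beta$ now gives
$$\int_I\exp\Big(\frac{w-h}{162\,m}\Big)\frac{dx}{x^2}\le15 ,$$
which is also true when $\beta=0$. Since $h\le2m$ on $I$, the integral of $e^{w/(162m)}$ is at most $15e^{1/81}<16$. By Hölder's inequality, the integral of its fourth root is at most $2$. □

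### 4.2. The relaxation rate and the Rayleigh quotient

The following comparison combines the standard formula for the symmetric part of a resolvent with Wei's theorem [16, Theorem 1.3]. That theorem states that an m-accretive operator $A$ satisfies
$$\|e^{-tA}\|\le e^{\pi/2-t\Psi},\qquad\Psi=\inf\{\|(A+i\omega)f\|:\ f\in\operatorname{Dom}(A),\ \|f\|=1,\ \omega\in\mathbb R\}.$$

**Proposition 5.** *Every admissible $u$ satisfies $\kappa_u\le\rho_u$ and $\lambda_u/11\le\kappa_u\le5\lambda_u$. For $c>0$,*
$$\min(1,c^2)\kappa_u\le\kappa_{cu}\le\max(1,c^2)\kappa_u .$$

*Proof.* The last statement follows from the definition after rescaling $\omega$.

Let $R_z=(z+L+B)^{-1}$. For real $\omega$, the operator $K=L^{-1/2}(B+i\omega)L^{-1/2}$ is bounded and skew, and $R_{i\omega}=L^{-1/2}(1+K)^{-1}L^{-1/2}$. Hence
$$\operatorname{Re}R_{i\omega}=L^{-1/2}(1+K^*K)^{-1}L^{-1/2}.$$
This is the inverse of the operator associated with the form $\|\nabla f\|^2+\|(B+i\omega)f\|_{-1}^2$. Consequently
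$$1/\kappa_u=\sup_{\omega\in\mathbb R}\|\operatorname{Re}R_{i\omega}\|.\tag{10}$$

If $f$ is an eigenfunction of $L+B$ with eigenvalue $r-i\omega$, then $R_{i\omega}f=f/r$. So (10) gives $\kappa_u\le\rho_u$. By (1) we have $\|R_{i\omega}\|\le\int_0^\infty\|P_t^u\|\,dt\le11/\lambda_u$, so $\kappa_u\ge\lambda_u/11$.

Let $f$ be a unit vector in the domain of $L+B$, and put $s=\|(L+B+i\omega)f\|$. The function $z\mapsto\operatorname{Re}\langle R_zf,f\rangle$ is bounded and harmonic on the closed right half plane. By (10) it is at most $1/\kappa_u$ there. On the other hand,
$$\|2sR_{2s+i\omega}f-f\|=\|R_{2s+i\omega}(L+B+i\omega)f\|\le1/2,$$
so its value at $2s+i\omega$ is at least $1/(4s)$. Thus $\kappa_u\le4\Psi$.

The norm $\|P_t^u\|$ is continuous for $t>0$ and tends to $1$ as $t\to0$, so $\|P_{\tau_u}^u\|=e^{-10}$. Wei's theorem then gives $\Psi\le(1+\pi/20)\lambda_u$, and $\kappa_u\le5\lambda_u$ follows. □

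## 5. Proof of the main results

### 5.1. Proof of Theorem 1.1

Put $N=N(3\lambda/2)$. Since $\lambda\ge r_u(f,\tau)\ge h_1$, we have $N\ge1$. Let $\Pi_n$ be the projection onto the first $n$ eigenfunctions of $L$. Let $L_n$ and $B_n$ be the compressions of $L$ and $B$ to its range, and let $f_n=\Pi_nf$.

For real $c$ and $z>0$, the form of $z+L+cB$ is bounded and coercive on $H^1$. By Céa's lemma, $(z+L_n+cB_n)^{-1}\Pi_n$ converges strongly to $(z+L+cB)^{-1}$. The Trotter–Kato theorem gives
$$e^{-s(L_n+cB_n)}f_n\longrightarrow P_s^{cu}f\quad\text{in }H\qquad(s\ge0).\tag{11}$$
In particular $L_n$, $B_n$ and $f_n$ satisfy the assumptions of Proposition 1 for large $n$. We fix such an $n$, use the notation of Section 2 for these matrices, and take $T=2t$.

The function $w(\zeta)=-\log\|S_T(\zeta)f_n\|$ is nonnegative and superharmonic on $\mathbb C_+$. At the point $\nu$ given by Proposition 1 we have $|1+\nu|\le9N$, and so
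$$w(\nu)\le4\lambda t\operatorname{Re}\nu=4\lambda t\,|1+\nu|^2p(\nu)\le324\,\lambda tN^2p(\nu).$$
For $1\le c\le2$, contractivity gives
$$\|e^{-t(L_n+cB_n)}f_n\|=\|S_{ct}(1/c)f_n\|\ge\|S_T(1/c)f_n\|=e^{-w(1/c)} .$$
We apply Lemma 4.1 with $m=324\lambda tN^2$. Since $648\cdot324<C$, we obtain
$$\int_1^2\|e^{-t(L_n+cB_n)}f_n\|^{-1/(C\lambda N^2t)}\,dc\le2 .$$
The theorem follows from (11) and Fatou's lemma. □

### 5.2. Proof of Theorem 1.2

For $c\ge1$, Proposition 5 gives $\rho_{cu}\ge\kappa_{cu}\ge\kappa_u\ge\lambda_u/11$.

The compact operator $P_{\tau_u}^u$ attains its norm $e^{-10}$ at a unit vector $f$. Then $r_u(f,\tau_u)=\lambda_u$ and $\lambda_u\tau_u=10$, so Theorem 1.1 applies. For every $c$,
$$\rho_{cu}\le\liminf_{t\to\infty}r_{cu}(f,t).$$
The exponential bound follows from Fatou's lemma. The remaining statements follow from the inequalities of Markov and Jensen. □

### 5.3. Proof of the corollaries

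For the standard Gaussian measure we have $N(E)\le(E+1)^d$ and $\lambda_u\ge1$. Hence $M_u\le(5\lambda_u/2)^{2d+1}$. Under the assumption of Corollary 1, Theorem 1.2 gives $\varepsilon e^{R/(CM_u)}\le2$. It follows that
$$\Big(\frac R{\log(2/\varepsilon)}\Big)^{1/(2d+1)}\le\frac52C^{1/3}\lambda_u\le200\lambda_u ,$$
and (1) proves Corollary 1.

We turn to Corollary 2. By (1) and the definition of $\tau_u$, statement 3 is equivalent to $\lambda_{u_n}\to\infty$. By Proposition 5 this is equivalent to statement 4. The same proposition shows that 4 implies 2, and 2 clearly implies 1.

Assume statement 1, and choose $a>0$ such that the set in question meets $[a,2a]$ in positive measure. By Fatou's lemma, $\int_1^2\rho_{cau_n}\,dc\to\infty$. Theorem 1.2, applied to $au_n$, shows that $\lambda_{au_n}$ has no bounded subsequence. Proposition 5 now gives $\kappa_{u_n}\to\infty$. □

### 5.4. Proof of Theorem 1.3

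In Proposition 2 we have $n^2/4\le M_u\le5n^2/4$. By (7) we also have $\rho_{cu}\ge a_0n^2$ for $c\ge1$. This proves (a).

In Proposition 3 we have $M_u\le40N(60)^2$, which is bounded, while $\rho_u=1+\sqrt n$. This proves (b).

In Proposition 4 we have $n=(\lambda/2d)^d$, so for $c\in[1,2]$,
$$\rho_{cB}\ge a_0(2d)^{-2d}\lambda^{2d+1}\ge a_0(2d)^{-2d}(\lambda_B/40)^{2d+1}.$$
These gaps tend to infinity with $n$. Hence $\lambda_B\to\infty$ by Theorem 1.2 and Remark 1, which proves (c). □
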